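\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheoremstyle{restate}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{restate}
\newtheorem*{rtheorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\mut}{\widetilde{\mu}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\renewcommand{\figurename}{Algorithm}
\newcommand{\algobox}[3]{\begin{figure}[htb]\begin{tcolorbox}#3\end{tcolorbox}\caption{#2}\label{#1}\end{figure}}

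\title{The Price of Not Knowing the Confidence Level\\ in Quantum Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum sub-Gaussian estimator receives a failure probability $\delta$ and uses $n$ quantum experiments to estimate a mean with error $L\sigma\ln(1/\delta)/n$. Classically, a bound on the kurtosis lets a single estimator be optimal over a wide range of $\delta$. We prove that this fails in the quantum setting, even for nearly fair coins, and we determine the loss. To cover all $\delta\in[e^{-S},1/e]$, where $S\to\infty$ and $n\geq S^{11}$, the best factor is $L=(2/\pi+o(1))\ln S$ under a kurtosis bound and $L=\Theta(S/\ln S)$ without side information. More generally, we find the number of experiments needed to meet any finite list of small-error guarantees at once. We obtain it up to a constant factor when a bound on the variance is known and when nothing is known. For bounded kurtosis, in a regime of high precision and high confidence, we obtain the exact leading term. It is the value of an optimal stopping problem for the Cauchy process.
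\end{abstract}

\section{Introduction}

An estimate $\mut$ of the mean $\mu$ of a random variable is often computed before anyone decides how much confidence will be placed in it. One would then like its error to be small at every confidence level. With $n$ classical samples of variance $\sigma^2$, the benchmark is
\begin{equation}\label{Eq:Classical}
 \Pr\left[|\mut-\mu|>L\sigma\sqrt{\frac{\ln(1/\delta)}{n}}\right]\leq\delta .
\end{equation}
Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO16} call an estimator \emph{multiple-$\delta$} if it satisfies this bound over a whole range of $\delta$ without receiving $\delta$ as input. They show that mild side information makes this possible. Under a bound on the kurtosis, one can even keep the optimal constant $L=\sqrt2+o(1)$.

Hamoudi~\cite{Ham21} introduced the quantum counterpart of this benchmark,
\begin{equation}\label{Eq:Quantum}
 \Pr\left[|\mut-\mu|>L\,\frac{\sigma\ln(1/\delta)}{n}\right]\leq\delta ,
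\end{equation}
where $n$ counts the applications of a unitary that prepares the distribution, or of its inverse. He attained it with $L$ polylogarithmic in $n$ and asked for the smallest possible $L$. Kothari and O'Donnell~\cite{KO23} then made $L$ a constant. Both algorithms depend on $\delta$, since they divide the budget among roughly $\ln(1/\delta)$ repetitions.

We show that this dependence cannot be removed, even when the input is a nearly fair coin. A classical sample can be reused at each confidence level, so several guarantees cost about as much as the most expensive one. In the quantum setting their costs add up. As a result, the factor $L$ in Equation~(\ref{Eq:Quantum}) must grow with the range of $\delta$, and we determine how fast.

\subsection{Related work}

The constant $\sqrt2$ in Equation~(\ref{Eq:Classical}) was obtained by Catoni~\cite{Cat12} for known variance and by Lee and Valiant~\cite{LV21} in general, for a given $\delta$. The closest work to ours is~\cite{DLLO16} (see also the survey~\cite{LM19}). Besides the positive results above, it proves that classical multiple-$\delta$ estimators with constant $L$ require some side information. We borrow from it the use of rare events as hard inputs, and its version of Lepski's method~\cite{Lep91} for merging confidence intervals.

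For a single pair $(\eps,\delta)$, quantum lower bounds are given in~\cite{NW99,Ham21} for mean estimation and in~\cite{MW23} for phase estimation. See~\cite{EK26} for amplitude estimation at bounded depth. Bounds for one pair at a time cannot force $L$ to grow, because of~\cite{KO23}. We do not know of an earlier quantum lower bound that combines several confidence levels.

Imai and Hayashi~\cite{IH09} related the tails of phase estimation to those of band-limited functions. By a classical theorem of Ingham~\cite{Ing34}, such a function can decay like $e^{-\varphi(x)}$, for a regular $\varphi$, exactly when $\int_1^\infty\varphi(x)x^{-2}\,dx<\infty$. This suggests the convergence criterion in Corollary~\ref{Cor:Series}. Our bounds are quantitative and apply to arbitrary algorithms. The idea of building band-limited functions from subharmonic ones by $L^2$ estimates is also known, see for instance~\cite{Coh25}.

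\subsection{Contributions and organization}

The input model is given in Section~\ref{Sec:Model}. A \emph{specification} is a list of pairs $(\eps_j,s_j)$ with $0<\eps_1<\dots<\eps_m\leq1/20$ and $1\leq s_1<\dots<s_m$. We put $s_0=0$. An estimator \emph{meets} the specification if its single output satisfies
\begin{equation}\label{Eq:Spec}
 \Pr[|\mut-\mu|>\eps_j\sigma]\leq e^{-s_j}\qquad\text{for all }1\leq j\leq m .
\end{equation}
We study three settings. In the first one a bound $\Sigma\geq\sigma$ is known, and $\Sigma$ replaces $\sigma$ in Equations~(\ref{Eq:Quantum}) and~(\ref{Eq:Spec}). Classically, $O(\max_j s_j/\eps_j^2)$ samples are then enough. In the quantum model the maximum becomes a sum.

\begin{rtheorem}[Theorems~\ref{Thm:VarUp} and~\ref{Thm:Lower} {\normalfont(Restated)}]
Given a bound on the variance, the number of quantum experiments needed to meet a specification is $\Theta(K)$, where
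\[K=\sum_{j=1}^m\frac{s_j-s_{j-1}}{\eps_j}.\]
The lower bound holds for $\pm1$-valued inputs with $|\mu|\leq1/2$, and for the expected number of experiments.
\end{rtheorem}

For example, the $m$ guarantees $(2^j\eps,2^j)$ cost $\Theta(1/\eps)$ each and $\Theta(m/\eps)$ together.

In the second setting the variance is positive and unknown, and $\E[(X-\mu)^4]\leq\kappa\sigma^4$. Here we find the leading constant. Let $(Z_t)$ be the standard Cauchy process and define
\begin{equation}\label{Eq:Index}
 \varphi(x)=\sum_{j=1}^m(s_j-s_{j-1})\ind{|x|>\eps_j},\qquad \Lambda=\sup_T\frac{\E[\varphi(Z_T)]}{\E[T]},
\end{equation}
where $T$ ranges over the stopping times with $0<\E[T]<\infty$. We study this quantity in Section~\ref{Sec:Index}. It always lies between $2K/\pi$ and $K$.

\begin{rtheorem}[Theorems~\ref{Thm:KurUp} and~\ref{Thm:Lower} {\normalfont(Restated)}]
Fix $\kappa>1$ and consider a sequence of specifications with $\eps_m\to0$, $\eps_1K\to\infty$ and $s_m\leq\eps_1^{-1/10}$. The number of quantum experiments needed to meet them on all inputs of kurtosis at most $\kappa$ is $(1+o(1))\Lambda$.
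\end{rtheorem}

The third setting is that of~\cite{Ham21}, where nothing is known about the input.

\begin{rtheorem}[Theorems~\ref{Thm:AllUp} and~\ref{Thm:AllLow} {\normalfont(Restated)}]
Without side information, the number of quantum experiments needed to meet a specification is $\Theta(\Gamma)$, where
\[\Gamma=\frac1{\eps_1}\max_{1\leq j\leq m}\frac{s_j}{\ln(e\,\eps_j/\eps_1)}.\]
\end{rtheorem}

The estimators are constructed in Section~\ref{Sec:Estimators} and the lower bounds are proved in Section~\ref{Sec:Lower}. Together they answer the question about Equation~(\ref{Eq:Quantum}).

\begin{rtheorem}[Corollary~\ref{Cor:L} {\normalfont(Restated)}]
Let $L^*$ be the infimum of the $L$ such that one estimator with $n$ experiments satisfies Equation~(\ref{Eq:Quantum}) for all $\delta\in[e^{-S},1/e]$. As $S\to\infty$,
\begin{enumerate}[nosep]
 \item $L^*=\Theta(\ln S)$ given a bound on the variance, if $n\geq S^2$;
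 \item $L^*=(2/\pi+o(1))\ln S$ given a fixed bound $\kappa>1$ on the kurtosis, if $n\geq S^{11}$;
 \item $L^*=\Theta(S/\ln S)$ without side information, if $n\geq S^2$.
\end{enumerate}
\end{rtheorem}

\subsection{Proof overview}

\paragraph*{Estimators.} With a variance bound, it is enough to run the estimator of~\cite{KO23} once per dyadic accuracy and to merge the answers. For the sharp constant, all the levels must share one long run of phase estimation. We apply it to the Grover operator with complex phases from~\cite{KO23}, scaled so that one eigenphase is almost exactly the standardized mean. The control state comes from the optimal stopping problem. Its value function extends to a subharmonic function on the plane, which we convert into a trigonometric polynomial of degree about $\Lambda$ with the required tails. Without side information, we first build an estimator whose error has a polynomial tail, and then take a median. The unknown scale is found by running the quantile search of~\cite{Ham21} on a randomly rescaled input.

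\paragraph*{Lower bounds.} For a coin with angle $\theta$, the probability $P(\theta)$ of any outcome is a trigonometric polynomial. The main observation is that, for an algorithm with $n$ experiments,
\[\ln P(\theta+Z_t)+nt\quad\text{is a submartingale.}\]
We apply this to the event that the output lies in a short interval. The specification forces $\ln P$ to drop by about $\varphi(x)$ at distance $x$ from that interval, and optional stopping gives $n\gtrsim\Lambda$. The Cauchy process jumps beyond distance $\eps_j$ at rate $2/(\pi\eps_j)$ for every $j$ at once, which explains why the costs add up. By comparison, using Brownian motion in Equation~(\ref{Eq:Index}) would give the classical expression $\max_j s_j/\eps_j^2$.

\section{Model of input}\label{Sec:Model}

\begin{definition}[\textsc{Quantum experiment}]
A \emph{q-random variable} $X$ with finite support $E\subset\R$ is given by a unitary $U$ such that $U\ket{0}=\sum_{x\in E}\sqrt{\Pr[X=x]}\,\ket{\psi_x}\ket{x}$ for some unit states $\ket{\psi_x}$. A \emph{quantum experiment} is one application of $U$ or $U^\dagger$, possibly controlled.
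\end{definition}

This is the model of~\cite{KO23}, with the value of $X$ written in an output register. Operations that do not involve $U$ are free, and we assume exact arithmetic. In particular, any function of $X$ and of finitely many independent random choices is a q-random variable at the same cost. The comparison and rotation oracles of~\cite{Ham21} are also free here, so our lower bounds hold in the model of that paper.

An estimator may use intermediate measurements and classical randomness. Unless stated otherwise, its number of experiments is a worst-case bound over all inputs and executions. The letter $C$ denotes a universal constant whose value may change.

\section{Cauchy index}\label{Sec:Index}

The standard Cauchy process starts at $Z_0=0$, has right-continuous paths and independent stationary increments, and satisfies $\E[e^{i\xi Z_t}]=e^{-t|\xi|}$. The density of $Z_t$ is the Poisson kernel $t/(\pi(t^2+x^2))$.

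\begin{definition}[\textsc{Cauchy index}]
For a bounded measurable $f\geq0$, let $\Lambda(f)=\sup_T\E[f(Z_T)]/\E[T]$, over the stopping times with $0<\E[T]<\infty$. Thus $\Lambda=\Lambda(\varphi)$.
\end{definition}

This ratio has the form of a Gittins index~\cite{Git79}. It is monotone and subadditive in $f$.

\begin{lemma}\label{Lem:Index}
For all $\lambda,r>0$ and every integrable stopping time $T$,
\[\Lambda(f(\lambda\,\cdot))=\lambda\Lambda(f),\qquad \Pr[|Z_T|\geq r]\leq\frac{\E[T]}r,\qquad \frac2\pi K\leq\Lambda\leq K.\]
\end{lemma}

\begin{proof}
The first identity holds because $(\lambda Z_{t/\lambda})_t$ is a standard Cauchy process. Next, let $\rho$ be the exit time from $(-r,r)$. Its expectation from a starting point $x$ is $\sqrt{r^2-x^2}\leq r$ (Theorem~\ref{Thm:Getoor}). By the strong Markov property, $r=\E[\rho]\leq\E[T]+r\Pr[T<\rho]$. Hence $\Pr[|Z_T|\geq r]\leq\Pr[\rho\leq T]\leq\E[T]/r$. Summing over the steps of $\varphi$ gives $\Lambda\leq K$. Finally, take a constant time $T=t\to0$ and use $\Pr[|Z_t|>\eps_j]/t\to2/(\pi\eps_j)$.
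\end{proof}

For the specifications that correspond to Equation~(\ref{Eq:Quantum}), the index is close to $2K/\pi$.

\begin{lemma}\label{Lem:Linear}
Let $S\geq2$ be an integer and let $\eps_j=j\eps_1$ for $1\leq j\leq S$. If $s_j=j$ for all $j$, or $s_j=j+1$ for all $j$, then $\eps_1K=\ln S+O(1)$ and $\eps_1\Lambda=\frac2\pi\ln S+O(1)$.
\end{lemma}

\begin{proof}
By scaling, we may compute with $\eps_1=1$. The value of $K$ is a harmonic sum, and $\Lambda\geq2K/\pi$. For the upper bound, set $V(x)=\min(x^2,|x|,S)$, so that $\varphi(x)\leq V(x)+\ind{|x|>1}$. For all $x$,
\[V(x+h)+V(x-h)-2V(x)\leq\begin{cases}2h^2&\text{if }0\leq h\leq1,\\ 2h+1/2&\text{if }1\leq h\leq S,\\ 2S&\text{if }h\geq S.\end{cases}\]
The first line follows by bounding $V(x\pm h)$ with the first of the three terms that attains the minimum at $x$. The second uses $0\leq\min(|x|,S)-V(x)\leq1/4$. The density of $Z_t$ at $h$ is at most $t/(\pi h^2)$, so $\E[V(x+Z_t)]-V(x)\leq\tau t$ with $\tau=(2\ln S+9/2)/\pi$. Thus $V(Z_t)-\tau t$ is a supermartingale that starts at $0$. Optional stopping gives $\Lambda(V)\leq\tau$, and so $\Lambda\leq\tau+1$.
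\end{proof}

We now turn the index into an error distribution for phase estimation.

\begin{proposition}[\textsc{Window}]\label{Prop:Window}
For every $\eta\in(0,1/10)$ there is a number $A$ with the following property. For every specification with $\eps_1\Lambda\geq A$, there is a probability density $w$ on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $(1+C\eta)\Lambda$ and satisfies
\[\int_{|x|>(1-\eta)\eps_j}w(x)\,dx\leq\tfrac12e^{-s_j}\qquad\text{for all }j.\]
\end{proposition}

\begin{proof}
It is enough to find a density on $\R$ with these tails whose Fourier transform vanishes outside $[-(1+C\eta)\Lambda,(1+C\eta)\Lambda]$. Reducing it modulo $2\pi$ gives a trigonometric polynomial and can only decrease the tails. The problem on $\R$ is invariant under scaling, so we take $\eps_1=1$ and $\Lambda\geq A$.

We first construct a subharmonic function. Obtain $\psi$ from $\varphi/(1-\eta)$ by replacing its $j$-th step with a linear ramp between $|x|=(1-4\eta)\eps_j$ and $|x|=(1-3\eta)\eps_j$. By Lemma~\ref{Lem:Index}, $\Lambda(\psi)\leq\tau$ where $\tau=\Lambda/((1-\eta)(1-4\eta))$. We choose $A\geq\eta^{-2}$, so that $1/\tau\leq\eta^2$. Define
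\[V(x)=\sup_T\E[\psi(x+Z_T)-\tau T]\]
over all integrable stopping times, including $T=0$. Then $V$ is bounded and Lipschitz, $V\geq\psi\geq0$ and $V(0)=0$. Moreover,
\begin{equation}\label{Eq:DP}
 V(x)\geq\E[V(x+Z_t)]-\tau t,
\end{equation}
because one can wait until time $t$ and then follow a nearly optimal rule. (Since $\psi$ is Lipschitz, one rule per cell of a fine grid is enough.) Set
\[u(x+iy)=\tau|y|-\E[V(x+Z_{|y|})].\]
This function is continuous, and it is harmonic off the real axis because the last term is a Poisson integral. By Equation~(\ref{Eq:DP}), it is nondecreasing in $|y|$. For $h>0$, the Laplacian of $u(x+i(|y|+h))$ is therefore the nonnegative measure $2\partial_yu(x+ih)\,dx$ on the real axis. Letting $h\to0$ shows that $u$ is subharmonic on $\C$. It satisfies $u(0)=0$ and $u(z)\leq\tau|\mathrm{Im}\,z|$.

Next, let $f$ be the entire function given by Theorem~\ref{Thm:OT}, with $f(0)=1$. The mean value inequality on a disc of radius $1/\tau$ yields
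\[|f(z)|^2\leq C\tau^2(1+|z|)^4\exp\Big(\max_{|\zeta-z|\leq1/\tau}u(\zeta)\Big).\]
In particular, $f$ has exponential type at most $\tau/2$. Suppose that $x$ is real with $|x|>(1-\eta)\eps_j$, and let $\zeta=x'+iy$ lie in the disc around $x$. Then $|x'|\geq(1-2\eta)\eps_j$ and $\Pr[|Z_{|y|}|\geq\eta]\leq|y|/\eta\leq\eta$. With probability at least $1-\eta$ we thus have $V(x'+Z_{|y|})\geq s_j/(1-\eta)$. Hence $u(\zeta)\leq1-s_j$, and
\[|f(x)|^2\leq C\tau^2(1+|x|)^4e^{-s_j}.\]

Finally, we remove the polynomial factors. Let $M=\lceil\eta\tau\rceil\geq3$ and $g(z)=f(z)\big(\frac{\sin4z}{4z}\big)^M$. This function is in $L^2(\R)$ and has exponential type at most $\omega=\tau/2+4M$. By the Paley--Wiener theorem, its Fourier transform is supported in $[-\omega,\omega]$. The Cauchy--Schwarz inequality then gives $1=|g(0)|^2\leq(\omega/\pi)\|g\|_2^2$. Since $(1-\eta)\eps_j\geq1/2$,
\[\int_{|x|>(1-\eta)\eps_j}\frac{|g(x)|^2}{\|g\|_2^2}\,dx\leq C\tau^3e^{-s_j}\int_{1/2}^\infty\frac{(1+x)^4}{(4x)^{2M}}\,dx\leq C\tau^34^{-\eta\tau}e^{-s_j}.\]
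This is at most $e^{-s_j}/2$ when $A$ is large enough. The density $|g|^2/\|g\|_2^2$ has its Fourier transform supported in $[-2\omega,2\omega]$, and $2\omega\leq(1+C\eta)\Lambda$.
\end{proof}

\section{Multiple-\texorpdfstring{$\delta$}{delta} estimators}\label{Sec:Estimators}

We write $\mathsf{KO}(X,\eps,s)$ for the estimator of Theorem~\ref{Thm:KO}. It performs $O(s/\eps)$ experiments, and its error exceeds $\eps$ standard deviations with probability at most $e^{-s}$.

\subsection{Known variance bound}

To \emph{merge} closed intervals $I_1,\dots,I_J$, find the least $i$ such that $I_i\cap\dots\cap I_J$ is nonempty and return a point of this intersection.

\begin{lemma}[\cite{Lep91,DLLO16}]\label{Lem:Merge}
If $\mu\in I_i$ for all $i\geq k$, then the merged value is within the length of $I_k$ of $\mu$.
\end{lemma}

\begin{proof}
The selected index is at most $k$, so the returned point and $\mu$ both belong to $I_k$.
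\end{proof}

\begin{theorem}\label{Thm:VarUp}
Given $\Sigma\geq\sigma$, every specification can be met with $O(K)$ quantum experiments.
\end{theorem}

\begin{proof}
For each $i\geq1$ with $2^{i-1}\eps_1\leq\eps_m$, put $r_i=2^{i-2}\eps_1$ and $t_i=\varphi(2^i\eps_1)+i$. Let $I_i$ be the interval of radius $r_i\Sigma$ around $\mathsf{KO}(X,r_i,t_i)$, and merge these intervals. Suppose that $2^{k-1}\eps_1\leq\eps_j<2^k\eps_1$. By Lemma~\ref{Lem:Merge}, the error is at most $2r_k\Sigma\leq\eps_j\Sigma$, except with probability $\sum_{i\geq k}e^{-s_j-i}\leq e^{-s_j}$. The number of experiments is of order
\[\sum_i\frac{t_i}{r_i}\leq\frac{8}{\eps_1}+\sum_j(s_j-s_{j-1})\sum_{i:\,r_i>\eps_j/4}\frac1{r_i}\leq16K.\qedhere\]
\end{proof}

\subsection{Bounded kurtosis}

Let $Y$ be a function of $X$ and put $\ket{p}=U\ket{0}$. Let $\Phi$ be the unitary that applies the phase $e^{2i\arctan Y}$ according to the value register. Following~\cite{KO23}, we consider $W=(2\proj{p}-I)\Phi$. It preserves the space of vectors $F(Y)\ket{p}$, and we restrict it to this space. Its spectrum is described in~\cite{KO23}. We need the following precise estimate.

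\begin{lemma}\label{Lem:Phase}
Suppose that $|Y|\leq B$, $|\E[Y]|\leq\gamma$ and $|\E[Y^2]-1|\leq\gamma$, where $B\geq1$ and $0<B\gamma\leq1/100$. Then $W$ has exactly one eigenphase $\vartheta$ in $[-\frac1{2B},\frac1{2B}]$. It satisfies $|\vartheta|\leq2\gamma$ and $|\vartheta-\E[Y]|\leq CB\gamma^2$, and its eigenvector has squared overlap at least $1/3$ with $\ket{p}$.
\end{lemma}

\begin{proof}
Let $\alpha=\arctan Y$, $|\beta|\leq1/(4B)$ and $t=\tan\beta$. Then $1+tY\geq1/2$, so $\cos(\alpha-\beta)>0$. The vector $F\ket{p}$ has eigenvalue $e^{2i\beta}$ exactly when $(e^{2i\alpha}+e^{2i\beta})F=2\E[e^{2i\alpha}F]$. This forces $F$ to be proportional to $1-i\tan(\alpha-\beta)$. Substituting back, a nonzero solution exists exactly when
\[0=\E[\tan(\alpha-\beta)]=\E\Big[\frac{Y-t}{1+tY}\Big]=\E[Y]-t\,\E\Big[\frac{1+Y^2}{1+tY}\Big].\]
This expression is strictly decreasing in $\beta$. For $|t|\leq\gamma$, the last expectation is $2+O(B\gamma)$ and exceeds $1$. Hence there is a unique root, it has $|t|\leq\gamma$, and $\E[Y]=2t+O(B\gamma^2)$. The eigenphase is $\vartheta=2\arctan t=2t+O(\gamma^3)$. The squared overlap is $|\E[F]|^2/\E[|F|^2]=1/(1+\E[\tan^2(\alpha-\beta)])$, and $\E[\tan^2(\alpha-\beta)]\leq\E[(Y-t)^2]/0.99^2\leq2$.
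\end{proof}

\algobox{Alg:Kur}{Estimator for bounded kurtosis, with parameter $\eta$.}{
\begin{enumerate}[leftmargin=*]
 \item Set $\eps=\eps_1$, $s=s_m+3$ and $B=\eps^{-2/5}$. Compute $\mu_0=\mathsf{KO}(X,\eps^{4/5},s)$ and $\sigma_0^2=\mathsf{KO}((X-\mu_0)^2,\eps^{4/5},s)$. If $\sigma_0^2\leq0$, output $\mu_0$. Otherwise, let $Y$ be $(X-\mu_0)/\sigma_0$ clipped to $[-B,B]$.
 \item Prepare $\ket{p}$ and run phase estimation of $W$ on it, with accuracy $1/(10B)$ and failure probability $e^{-s}/\lceil3s\rceil$. Keep the register if the estimate lies in $[-\frac1{4B},\frac1{4B}]$, and try again otherwise. After $\lceil3s\rceil$ unsuccessful attempts, output $\mu_0$.
 \item Write the density of Proposition~\ref{Prop:Window} as $w(x)=\frac1{2\pi}\big|\sum_{k=-D}^Da_ke^{ikx}\big|^2$, where $D=\lceil\deg(w)/2\rceil$. Prepare $\sum_ka_k\ket{k}$ and apply $W^k$ to the kept register, controlled on $k$.
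 \item Measure the control register in the Fourier basis, shifted by a uniformly random angle, to obtain an angle $y\in[-\pi,\pi)$. Output $\mut=\mu_0+\sigma_0y$.
\end{enumerate}}

\begin{theorem}\label{Thm:KurUp}
Fix $\kappa>1$. Specifications with $\eps_m\to0$, $\eps_1K\to\infty$ and $s_m\leq\eps_1^{-1/10}$ can be met on all inputs of kurtosis at most $\kappa$ with $(1+o(1))\Lambda$ quantum experiments.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/10)$. We show that, far enough along the sequence, Algorithm~\ref{Alg:Kur} meets the specification with $(1+C\eta)\Lambda$ experiments. The $O(\cdot)$ terms may depend on $\kappa$. Proposition~\ref{Prop:Window} applies because $\eps_1\Lambda\geq2\eps_1K/\pi\to\infty$. The coefficients $a_k$ exist by the Fej\'er--Riesz theorem, and $\sum_k|a_k|^2=1$.

Except with probability $2e^{-s}$, both estimates of step 1 are accurate. Then $|\mu_0-\mu|\leq\eps^{4/5}\sigma$. The variable $(X-\mu_0)^2$ has mean $\sigma^2(1+O(\eps^{8/5}))$ and standard deviation $O(\sigma^2)$, so $\sigma_0=\sigma(1+O(\eps^{4/5}))$. The fourth moment of $(X-\mu_0)/\sigma_0$ is $O(1)$. Clipping therefore changes its mean by $O(B^{-3})=O(\eps^{6/5})$ and its second moment by $O(B^{-2})=O(\eps^{4/5})$. Lemma~\ref{Lem:Phase} applies with $\gamma=O(\eps^{4/5})$ and gives
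\[\vartheta=\frac{\mu-\mu_0}{\sigma_0}+O(\eps^{6/5}).\]

Each copy of $\ket{p}$ is only acted on by controlled powers of $W$. For the analysis, we may thus assume that its eigenphase is measured as soon as it is prepared. The result is $\vartheta$ with probability at least $1/3$, and any other result exceeds $1/(2B)$ in absolute value. Hence step 2 keeps an eigenvector of phase $\vartheta$, except with probability $(2/3)^{3s}+e^{-s}\leq2e^{-s}$.

After step 3 the control register is in the state $\sum_ka_ke^{ik\vartheta}\ket{k}$, so $y$ has density $w(\vartheta-y)$. Except with probability $e^{-s_j}/2$ we have $|y-\vartheta|\leq(1-\eta)\eps_j$. (There is no wrap-around, since $\vartheta$ and $\eps_j$ are small.) In that case, for small $\eps$,
\[|\mut-\mu|\leq\sigma\big(1+O(\eps^{4/5})\big)\big((1-\eta)\eps_j+O(\eps^{6/5})\big)\leq\eps_j\sigma.\]
The total failure probability is at most $4e^{-s}+e^{-s_j}/2\leq e^{-s_j}$.

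Steps 1 and 2 perform $O(s\eps^{-4/5}+Bs^2)=O(\eps^{-9/10})=o(\Lambda)$ experiments. In step 3, positive and negative powers share their reflections, as in~\cite{BGB18}. For $r=1,\dots,D$, we apply $\Phi$ if $k\geq r$, then $2\proj{p}-I$ if $|k|\geq r$, then $\Phi^\dagger$ if $k\leq-r$. This implements $W^k$. A controlled reflection costs two experiments, so the step performs $2D\leq(1+C\eta)\Lambda+2$ of them.
\end{proof}

\subsection{No side information}

Merging intervals requires a scale. Algorithm~\ref{Alg:All} finds a number $Q$ that serves as a truncation level, and such that $Q/n$ serves as the scale of the truncated variable. The random multiplier $2^G$ is what lets one quantile play both roles.

\algobox{Alg:All}{Estimator with a polynomial tail, for $n=2^J$ and $J\geq1$.}{
\begin{enumerate}[leftmargin=*]
 \item Draw one sample $x_0$ of $X$. Define $H=2^G|X-x_0|$, where $G\in\{0,\dots,J\}$ is independent of $X$ and $\Pr[G\geq g]=4^{-g}$ for $0\leq g\leq J$.
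 \item Run the search of Theorem~\ref{Thm:Search} on $H$. Stop before the first trial that would bring its number of experiments above $n$, and let $Q$ be the current value.
 \item Let $Y$ be $X-x_0$ clipped to $[-Q,Q]$. Compute $\mu_j=\mathsf{KO}(Y,2^j/n,j)$ for $1\leq j\leq J$, and set $\mu_{J+1}=0$.
 \item Merge the intervals of center $\mu_j$ and radius $r_j=3\cdot4^jQ/n^2$, for $1\leq j\leq J+1$. Output the result plus $x_0$.
\end{enumerate}}

\begin{proposition}\label{Prop:Poly}
Algorithm~\ref{Alg:All} performs $O(n)$ quantum experiments. There is a universal constant $C_0$ such that $\Pr[|\mut-\mu|>\eps\sigma]\leq(C_0/(n\eps))^{1/3}$ for every input and every $\eps>0$.
\end{proposition}

\begin{proof}
The cost is $O(n+\sum_jjn2^{-j})=O(n)$. If $\sigma=0$, then $Q=0$ and the output is exact. Otherwise, fix $t=2^k$ with $k\geq1$. It is enough to show that the error is at most $7t^3\sigma/n$, except with probability $O(1/t)$.

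Let $v^2=\sigma^2+(x_0-\mu)^2$. We claim that each of the following conditions on $(x_0,Q)$ fails with probability $O(1/t)$:
\begin{equation}\label{Eq:Good}
 v^2\leq t\sigma^2,\qquad\Pr[H>Q]\leq\frac{t^2}{n^2},\qquad\Pr[H\geq Q]>\frac1{tn^2}.
\end{equation}
The first two cases follow from Markov's inequality, using $\E[v^2]=2\sigma^2$ and Theorem~\ref{Thm:Search}. For the third, let $q=1/(tn^2)$. The values $h$ with $\Pr[H\geq h]\leq q$ have total mass at most $q$. A trial with $2r+1$ experiments multiplies the probability of each marked value by $\sin^2((2r+1)\theta)/\sin^2\theta\leq(2r+1)^2$, where $\sin^2\theta$ is the marked mass. These squares add up to at most $n^2$ over the whole search, including the first sample. So $Q$ takes such a value with probability at most $n^2q=1/t$.

Now assume Equation~(\ref{Eq:Good}). Since $\Pr[2^G\geq x]\leq x^{-2}$, we have $Q^2\Pr[H\geq Q]\leq v^2$, and thus $Q\leq nt\sigma$. By the Cauchy--Schwarz inequality and $H\geq|X-x_0|$,
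\[|x_0+\E[Y]-\mu|\leq v\sqrt{\Pr[H>Q]}\leq t^{3/2}\sigma/n.\]
For every $y>Q/n$, the law of $G$ gives $\min(y^2,Q^2)\leq4Q^2\Pr[2^Gy>Q]$. Hence
\[\E[Y^2]\leq Q^2/n^2+4Q^2\Pr[H>Q]\leq(3tQ/n)^2.\]
For $k\leq j\leq J$, the $j$-th interval therefore contains $\E[Y]$ except with probability $e^{-j}$. These probabilities add up to $O(1/t)$. The last interval has radius $12Q$ and always contains $\E[Y]$. By Lemma~\ref{Lem:Merge}, the merged value is within $2r_{\min(k,J+1)}\leq6t^2Q/n^2\leq6t^3\sigma/n$ of $\E[Y]$.
\end{proof}

\begin{theorem}\label{Thm:AllUp}
Every specification can be met on all inputs with $O(\Gamma)$ quantum experiments.
\end{theorem}

\begin{proof}
Take a power of two $n=\Theta(1/\eps_1)$ with $n\geq64eC_0/\eps_1$, and let $k$ be the least odd integer above $6\eps_1\Gamma$. One run of Algorithm~\ref{Alg:All} has error larger than $\eps_j\sigma$ with probability $p_j\leq\frac14(e\eps_j/\eps_1)^{-1/3}$. For the median of $k$ independent runs, this probability is at most $(4p_j)^{k/2}\leq(e\eps_j/\eps_1)^{-k/6}\leq e^{-s_j}$. The cost is $O(kn)=O(\Gamma)$, since $\eps_1\Gamma\geq1$.
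\end{proof}

\section{Lower bounds}\label{Sec:Lower}

In all our hard instances, $U$ is a rotation of one qubit by the angle $\theta/2$ plus a constant. By the polynomial method~\cite{BBC01}, the probability of any outcome of an algorithm with at most $n$ experiments has the form
\begin{equation}\label{Eq:Trig}
 P(\theta)=\sum_{k=-2n}^{2n}c_ke^{ik\theta/2}.
\end{equation}
As $0\leq P\leq1$ on $\R$, Bernstein's inequality gives $|P'|\leq n$ on $\R$, and the maximum principle gives $|P(z)|\leq e^{n|\mathrm{Im}\,z|}$ on $\C$.

\subsection{Nearly fair coins}

\begin{lemma}\label{Lem:Sub}
If a function $P$ of the form~(\ref{Eq:Trig}) is positive on $\R$, then $\E[\ln P(\theta+Z_t)]\geq\ln P(\theta)-nt$ for all $\theta\in\R$ and $t\geq0$.
\end{lemma}

\begin{proof}
Put $z=e^{i\theta/2}$. Then $P(\theta)=|P(\theta)|$ is a constant times a product of at most $4n$ factors $|z-\zeta|$, with $|\zeta|\notin\{0,1\}$. We may assume that $|\zeta|>1$, because $|z-\zeta|=|\zeta|\,|z-1/\bar\zeta|$ on the unit circle. Let $r=e^{-t/2}$. Expanding the logarithm as a power series and using $\E[e^{ikZ_t/2}]=r^k$ for $k\geq0$, we get
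\[\E\big[\ln|ze^{iZ_t/2}-\zeta|\big]=\ln|rz-\zeta|.\]
Moreover, $|rz-\zeta|^2-r|z-\zeta|^2=(1-r)(|\zeta|^2-r)\geq0$. Each factor thus loses at most $t/4$.
\end{proof}

An estimator may be biased, so we will have to start the process away from the origin. The following standard reflection coupling handles this.

\begin{lemma}\label{Lem:Couple}
For every $x^*\in\R$, the process $Z$ can be coupled with a process $Z'$ started at $x^*$, so that both are Cauchy processes for a common filtration and $|Z_t|\leq|Z'_t|\leq|Z_t|+|x^*|$ for all $t$.
\end{lemma}

\begin{proof}
Write $Z_t=B(\rho_t)$, where $B$ is a Brownian motion and $\rho_t$ is the first time that an independent Brownian motion exceeds $t$~\cite{Spi58}. Let $B'=x^*-B$ until $B$ reaches $x^*/2$, and $B'=B$ afterwards. This is a Brownian motion for the same filtration, and $|B|\leq|B'|\leq|B|+|x^*|$. Take $Z'_t=B'(\rho_t)$.
\end{proof}

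Let $X_\theta$ be the $\pm1$-valued variable prepared by the rotation of angle $\pi/4+\theta/2$. Its mean is $\sin\theta$, its variance is $\cos^2\theta\leq1$ and its kurtosis is $4/\cos^2\theta-3$.

\begin{proposition}\label{Prop:Lower}
Let $8\eps_m\leq a\leq1/2$ and let $1/\eta\geq2$ be an integer. Consider an algorithm that performs at most $n$ experiments and may abort. Suppose that:
\begin{enumerate}[nosep]
 \item on $X_0$, it outputs a value in $[-\eps_1,\eps_1]$ with probability at least $1/2$;
 \item for all $|\theta|\leq a$ and all $j$, on $X_\theta$ it outputs a value at distance more than $\eps_j$ from $\sin\theta$ with probability at most $e^{-s_j}$.
\end{enumerate}
Then
\[n\geq\frac1{24\eps_1}\qquad\text{and}\qquad n\geq\Big(\frac{\cos a}{1+\eta}-\frac{\pi\eps_m}a\Big)\Lambda-\frac{\ln(4/\eta)}{\eps_1}.\]
\end{proposition}

\begin{proof}
The probability of an output in $[-\eps_1,\eps_1]$ is at least $1/2$ at $\theta=0$. It is at most $1/e$ at $\theta=3\eps_1$, since $\sin(3\eps_1)>2\eps_1$. Bernstein's inequality gives the first bound.

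For the second bound, put $\lambda=(\cos a)/(1+\eta)\in(1/2,1)$ and $b=\ln(4/\eta)$. If $s_m\leq b$, then $\Lambda\leq K\leq b/\eps_1$ and there is nothing to prove. So assume that $s_m>b$.

Divide $[-\eps_1,\eps_1]$ into $1/\eta$ intervals of radius $\eta\eps_1$. On $X_0$, one of them contains the output with probability at least $\eta/2$. Write its center as $\sin\theta_c$, where $|\theta_c|\leq2\eps_m$. Let $P(\theta)$ be $e^{-s_m}$ plus the probability that the output lies in this interval on $X_\theta$. Then $P$ has the form~(\ref{Eq:Trig}), $0<P\leq2$ and $P(0)\geq\eta/2$. If $|\theta|\leq a$ and $\lambda|\theta-\theta_c|>\eps_j$, the distance from $\sin\theta$ to the interval is at least $|\theta-\theta_c|\cos a-\eta\eps_1>\eps_j$. Hence
\[P(\theta)\leq2e^{-\varphi(\lambda(\theta-\theta_c))}\qquad\text{for }|\theta|\leq a.\]

Let $\theta_c+x^*$ be a maximizer of $P$ on $[-a,a]$, and define
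\[h(x)=\ln\frac{P(\theta_c+x^*)}{P(\theta_c+x)},\qquad f(x)=\max(\varphi(\lambda x)-b,0).\]
We have $h\geq-b$ everywhere, and $h(x)\geq f(x)$ whenever $|\theta_c+x|\leq a$. In particular $f(x^*)\leq h(x^*)=0$. As $s_m>b$, this implies $|x^*|\leq\eps_m/\lambda\leq2\eps_m$.

Take $Z'$ from Lemma~\ref{Lem:Couple} and let $T$ be an integrable stopping time of $Z$. By Lemma~\ref{Lem:Sub}, $h(Z'_t)-nt$ is a supermartingale that starts at $0$. Since $h$ is bounded, optional stopping gives $\E[h(Z'_T)]\leq n\E[T]$. If $|Z_T|<a/2$, then $|\theta_c+Z'_T|\leq a/2+4\eps_m\leq a$, so $h(Z'_T)\geq f(Z'_T)\geq f(Z_T)$. Otherwise, $h(Z'_T)\geq-b\geq f(Z_T)-s_m$. Using $f(x)\geq\varphi(\lambda x)-b\ind{|x|>\eps_1}$ and Lemma~\ref{Lem:Index}, we obtain
\begin{align*}
 n\E[T]&\geq\E[\varphi(\lambda Z_T)]-b\Pr[|Z_T|>\eps_1]-s_m\Pr[|Z_T|\geq a/2]\\
 &\geq\E[\varphi(\lambda Z_T)]-\Big(\frac b{\eps_1}+\frac{2s_m}a\Big)\E[T].
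\end{align*}
Dividing by $\E[T]$ and taking the supremum gives $n\geq\lambda\Lambda-b/\eps_1-2s_m/a$. It remains to note that $s_m\leq\eps_mK\leq\pi\eps_m\Lambda/2$.
\end{proof}

\begin{theorem}\label{Thm:Lower}
Meeting a specification with $\Sigma=1$ on all $\pm1$-valued inputs with $|\mu|\leq1/2$ requires $\Omega(K)$ quantum experiments, even in expectation. For fixed $\kappa>1$, meeting specifications with $\eps_m\to0$ and $\eps_1K\to\infty$ on all inputs of kurtosis at most $\kappa$ requires $(1-o(1))\Lambda$ quantum experiments in the worst case.
\end{theorem}

\begin{proof}
Suppose that the estimator performs $\bar n$ experiments in expectation on $X_0$. Abort it if it attempts more than $n=\lfloor10\bar n\rfloor$. Since $1-1/e-1/10>1/2$, Proposition~\ref{Prop:Lower} applies with $a=\eta=1/2$. As $\eps_m\leq1/20$, it gives $n\geq\Lambda/4-(\ln8)/\eps_1\geq\Lambda/4-50n$. Hence $\bar n=\Omega(K)$.

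For the second claim, take $a=\sqrt{\eps_m}$. Eventually $8\eps_m\leq a\leq1/2$, and every $X_\theta$ with $|\theta|\leq a$ has kurtosis at most $\kappa$. Since $\eps_1\Lambda\to\infty$, Proposition~\ref{Prop:Lower} gives $n\geq(1/(1+\eta)-o(1))\Lambda$ for each fixed $\eta$.
\end{proof}

\subsection{Rare events}

\begin{theorem}\label{Thm:AllLow}
Meeting a specification on all inputs requires $\Omega(\Gamma)$ quantum experiments.
\end{theorem}

\begin{proof}
Suppose that $n$ experiments suffice, and fix $j$. By Proposition~\ref{Prop:Lower}, $n\eps_1\geq1/24$. Consider the $\{0,1\}$-valued input prepared by the rotation of angle $\theta/2$. It has $\mu=\sin^2(\theta/2)$ and $\sigma\leq|\sin(\theta/2)|$. Let $P(\theta)=\Pr[\mut\geq2\eps_1^2]$.

Choose $\theta_0\in[4\eps_1,5\eps_1]$ with $\sin(\theta_0/2)=2\eps_1$. At this angle $\mu-\eps_1\sigma\geq2\eps_1^2$, so $P(\theta_0)\geq1-1/e\geq1/e$. Next, let $r=\eps_1^2/\eps_j$. For $|\theta|\leq r$ we have $\mu+\eps_j\sigma\leq r^2/4+\eps_jr/2<2\eps_1^2$, so $P(\theta)\leq e^{-s_j}$.

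By Hadamard's three-circle theorem, the function
\[M(x)=\max_{|z|=e^x}\ln\Big|P\Big(\frac r2\Big(z+\frac1z\Big)\Big)\Big|\]
is convex. Define $\ell>0$ by $r\cosh\ell=\theta_0$. Then $1\leq\ell\leq\ln(10\eps_j/\eps_1)\leq3\ln(e\eps_j/\eps_1)$. We have $M(0)\leq-s_j$, $M(\ell)\geq-1$ and $M(\ell+1)\leq nr\sinh(\ell+1)\leq en\theta_0\leq14n\eps_1$. Convexity gives $(\ell+1)M(\ell)\leq M(0)+\ell M(\ell+1)$, and therefore
\[s_j\leq\ell(2+14n\eps_1)\leq186\,n\eps_1\ln(e\eps_j/\eps_1).\qedhere\]
\end{proof}

\subsection{Sub-Gaussian estimation}

We return to Equation~(\ref{Eq:Quantum}). Let $L^*$ be the infimum of the $L$ for which one estimator with $n$ experiments satisfies it for all $\delta\in[e^{-S},1/e]$.

\begin{corollary}\label{Cor:L}
Let $S\to\infty$. If $n\geq S^2$, then $L^*=\Theta(\ln S)$ given a bound on the variance, and $L^*=\Theta(S/\ln S)$ without side information. If $n\geq S^{11}$, then $L^*=(2/\pi+o(1))\ln S$ given a fixed bound $\kappa>1$ on the kurtosis.
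\end{corollary}

\begin{proof}
Let $\eps_j=Lj/n$ for $1\leq j\leq\lfloor S\rfloor$. An estimator that satisfies Equation~(\ref{Eq:Quantum}) on the whole range meets the specification $s_j=j$. Conversely, one that meets the specification $s_j=j+1$ satisfies Equation~(\ref{Eq:Quantum}) on the whole range. By Lemma~\ref{Lem:Linear} and the definition of $\Gamma$, both specifications have
\[K=\frac nL(\ln S+O(1)),\qquad\Lambda=\frac nL\Big(\frac2\pi\ln S+O(1)\Big),\qquad\Gamma=\Theta\Big(\frac nL\cdot\frac S{\ln S}\Big).\]
The guarantee weakens as $L$ grows, so it is enough to test $L=c\ln S$, or $L=cS/\ln S$ without side information, for fixed $c>0$. In each case $\eps_m\to0$. For $L=c\ln S$ and $n\geq S^{11}$, we also have $\eps_1K\to\infty$ and eventually $s_m\leq\eps_1^{-1/10}$. The result follows by comparing $n$ with the bounds of Theorems~\ref{Thm:VarUp}, \ref{Thm:KurUp}, \ref{Thm:AllUp}, \ref{Thm:Lower} and~\ref{Thm:AllLow}.
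\end{proof}

One can also keep the constant bounded and weaken the dependence on $\delta$.

\begin{corollary}\label{Cor:Series}
Let $0<R(1)<R(2)<\cdots$ be unbounded. Given $\Sigma\geq\sigma$, the guarantees $\Pr[|\mut-\mu|>\Sigma R(j)/n]\leq e^{-j}$, for all $j$ with $R(j)\leq n/20$, can be met with $O(n)$ quantum experiments as $n\to\infty$ if and only if $\sum_j1/R(j)<\infty$.
\end{corollary}

\begin{proof}
Here $K=n\sum_{j:\,R(j)\leq n/20}1/R(j)$. Apply Theorems~\ref{Thm:VarUp} and~\ref{Thm:Lower}.
\end{proof}

For instance, $R(j)=j\ln^2(ej)$ is attainable and $R(j)=j\ln(ej)$ is not.

\section{Discussion}

We have proved that $\Lambda$ is the exact cost only under a kurtosis bound. With a variance bound alone, our upper and lower bounds differ by a constant factor. The obstacle is that very large values of the input create additional eigenphases of $W$ near zero. We do not know whether heavy tails increase the constant $2/\pi$.

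Our results count experiments and make no claim about gates. The control state in Algorithm~\ref{Alg:Kur} depends only on the specification and on $\eta$, but it comes from an existence theorem. It would be useful to have an efficient circuit that prepares it.

\begin{thebibliography}{AGGW20}
\small
\bibitem[AGGW20]{AGGW20} J. van Apeldoorn, A. Gily\'en, S. Gribling and R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{Quantum} 4, 230, 2020.
\bibitem[BBC+01]{BBC01} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.
\bibitem[BGB+18]{BGB18} R. Babbush et al. Encoding electronic spectra in quantum circuits with linear T complexity. \emph{Phys. Rev. X} 8, 041015, 2018.
\bibitem[Cat12]{Cat12} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
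\bibitem[CEMM98]{CEMM98} R. Cleve, A. Ekert, C. Macchiavello and M. Mosca. Quantum algorithms revisited. \emph{Proc. R. Soc. A} 454, 1998.
\bibitem[Coh25]{Coh25} A. Cohen. Fractal uncertainty in higher dimensions. \emph{Ann. of Math.}, 2025.
\bibitem[DH96]{DH96} C. D\"urr and P. H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
\bibitem[DLLO16]{DLLO16} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.
\bibitem[EK26]{EK26} J. Erle and B. Koczor. Optimal and practical amplitude estimation at any depth. arXiv:2608.24434, 2026.
\bibitem[Get61]{Get61} R. K. Getoor. First passage times for symmetric stable processes in space. \emph{Trans. Amer. Math. Soc.} 101, 1961.
\bibitem[Git79]{Git79} J. C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. B} 41, 1979.
\bibitem[Ham21]{Ham21} Y. Hamoudi. Quantum sub-Gaussian mean estimator. \emph{ESA}, 2021. arXiv:2108.12172.
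\bibitem[IH09]{IH09} H. Imai and M. Hayashi. Fourier analytic approach to phase estimation in quantum systems. \emph{New J. Phys.} 11, 043034, 2009.
\bibitem[Ing34]{Ing34} A. E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 1934.
\bibitem[KO23]{KO23} R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023. arXiv:2208.07544.
\bibitem[Lep91]{Lep91} O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1991.
\bibitem[LM19]{LM19} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 2019.
\bibitem[LV21]{LV21} J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\R$. \emph{FOCS}, 2021.
\bibitem[MW23]{MW23} N. S. Mande and R. de Wolf. Tight bounds for quantum phase estimation and related problems. \emph{ESA}, 2023. arXiv:2305.04908.
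\bibitem[NW99]{NW99} A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. \emph{STOC}, 1999.
\bibitem[OT87]{OT87} T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. \emph{Math. Z.} 195, 1987.
\bibitem[Spi58]{Spi58} F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. \emph{Trans. Amer. Math. Soc.} 87, 1958.
\end{thebibliography}

\appendix
\section{Auxiliary results}

\subsection{Quantum algorithms}

The first statement is Theorem 1.1 of~\cite{KO23}, amplified by taking a median.

\begin{theorem}[\textsc{Mean estimation}]\label{Thm:KO}
Given a q-random variable $X$, $\eps\in(0,1]$ and $s\geq1$, the algorithm $\mathsf{KO}(X,\eps,s)$ performs $O(s/\eps)$ experiments and outputs $\mut$ such that $\Pr[|\mut-\mu|>\eps\sigma]\leq e^{-s}$. It needs no information about $\mu$ or $\sigma$.
\end{theorem}

The next procedure is the search of~\cite{DH96}, as generalized in~\cite[Appendix C]{AGGW20}. The stated bound also appears in the proof of~\cite[Theorem 3.4]{Ham21}.

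\begin{theorem}[\textsc{Quantile search}]\label{Thm:Search}
Given a q-random variable $H$, start with a sample $Q$ of $H$ and repeat the following trial. Apply $r$ steps of amplitude amplification to the event $H>Q$, using $2r+1$ experiments, measure $H$, and replace $Q$ with the outcome if it is larger. There is a randomized rule for choosing the numbers $r$ such that, for every $p>0$, the expected number of experiments until $\Pr[H>Q]\leq p$ is $O(1/\sqrt{\min(p,1)})$.
\end{theorem}

\begin{theorem}[\textsc{Phase estimation}, \cite{CEMM98,MW23}]
Let $\Delta,\xi\in(0,1/2)$. With $O(\ln(1/\xi)/\Delta)$ controlled applications of a unitary $W$ to an eigenvector, and no other operation on that register, one can estimate its eigenphase within $\Delta$ modulo $2\pi$ with failure probability at most $\xi$.
\end{theorem}

\subsection{Analytic tools}

\begin{theorem}[\textsc{Exit time}, \cite{Get61}]\label{Thm:Getoor}
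The standard Cauchy process started at $x\in(-r,r)$ leaves this interval after an expected time $\sqrt{r^2-x^2}$.
\end{theorem}

The last statement is the Ohsawa--Takegoshi theorem for the extension from a point of $\C$.

\begin{theorem}[\textsc{$L^2$ extension}, \cite{OT87}]\label{Thm:OT}
There is a universal constant $C$ such that, for every subharmonic function $u$ on $\C$ with $u(0)=0$, some entire function $f$ satisfies $f(0)=1$ and
\[\int_\C\frac{|f(z)|^2e^{-u(z)}}{(1+|z|^2)^2}\,dx\,dy\leq C.\]
\end{theorem}

\end{document}
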